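\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\defined}{\triangleq}

\title{Privacy without Determinants:\\ A Short Proof for the Slicing Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

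\begin{abstract}
The slicing mechanism publishes a Gaussian projection matrix along with noisy projections of a private dataset. Greenewald, Yu, Wang, and Xu proved its differential privacy (DP) guarantee by evaluating the R\'enyi divergence between two high-dimensional Gaussians with different covariances. We prove their theorem, with the same constants and over the same range of parameters, directly from the definition of DP. The proof consists of a pointwise inequality among three densities and a one-dimensional Gaussian integral. It uses no determinants and quotes no divergence formula or privacy theorem. One application of Jensen's inequality extends the guarantee to uniformly random orthonormal slices.
\end{abstract}

\section{Introduction}

People whose records enter a synthetic dataset cannot observe how well they are protected. They depend on a proof, and a short proof is easier to audit and to adapt when an implementation changes. This is especially relevant when the data are privatized once and then reused, since a single theorem then supports everything that follows.

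The framework of Greenewald, Yu, Wang, and Xu \cite{GYWX} for private generative models has this form. A dataset $\bX$ is accessed only through the \emph{slicing mechanism} $(\bU,\bX\bU+\bV)$, where $\bU$ is a random projection and $\bV$ is Gaussian noise. Their main theorem shows that the randomness of $\bU$ improves the differential privacy (DP) guarantee even though $\bU$ is published. Their proof treats the whole output as one Gaussian vector and writes its covariance as a Kronecker product. It then applies a formula for the R\'enyi divergence between multivariate Gaussians \cite{Gil}, evaluates three block determinants, simplifies a Schur complement, and invokes the conversion from R\'enyi DP to DP \cite{Mironov}. Yet the resulting bound depends on neither the number of records nor the records that two adjacent datasets share. This suggests a question:
\begin{center}
\emph{Can the privacy of the slicing mechanism be read directly from the density of its noise?}
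\end{center}

We show that it can. Given adjacent datasets $\bX$ and $\bX'$, we continue the line from $\bX'$ through $\bX$ to a third matrix $\bZ$. An output that is much more likely under $\bX$ than under $\bX'$ is more likely still under $\bZ$, up to a factor that depends on the output only through $\bU$. Since the total probability under $\bZ$ is one, such outputs are rare under $\bX$. Averaging the factor over $\bU$ finishes the proof.

Our contributions are the following:
\begin{itemize}
\item We give a half-page, self-contained proof of \cite[Theorem~1]{GYWX} at full strength (Theorem~\ref{thm:main}).
\item As a by-product, we obtain the same guarantee for orthonormal slices (Proposition~\ref{prop:stiefel}). These are the slices used to define the training divergence in \cite{GYWX}, but the analysis there requires Gaussian ones.
\end{itemize}

\subsection*{Additional Related Work}

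The original proof is the only earlier proof of this theorem that we know of. The individual ideas in ours are standard, and our contribution is to combine them so that the matrix analysis is no longer needed.

One line of work fixes the projection and views the rest as a Gaussian mechanism. Kenthapadi et al.\ \cite{KKMM} do so for the Johnson--Lindenstrauss transform, Rakotomamonjy and Ralaivola \cite{RR} for the one-dimensional slices on which \cite{GYWX} builds, and Hu et al.\ \cite{Hu} for low-rank adaptation. These analyses spend part of $\delta$ on the event that the projected sensitivity is large. For instance, the bound in \cite{RR} involves a $\delta$-dependent sensitivity and has $\ln(2/\delta)$ in place of $\ln(1/\delta)$. We also fix the projection, but then average over it, which requires no tail bound and no splitting of $\delta$. Such averaging has precedents as well. Bu et al.\ \cite{Bu} analyze a random sensitivity in private gradient descent using $f$-DP. Zhang and Vorobeychik \cite[Definition~4.3]{ZV} aggregate R\'enyi divergences over directions through an exponential moment, although their Gaussian calibration for that notion uses the worst direction.

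A second line of work controls privacy through moments of the likelihood ratio. Our completion of the square is the one behind the R\'enyi guarantee of the Gaussian mechanism \cite{BS,Mironov}. Our case distinction is a pointwise form of the Markov argument in the moments accountant \cite{Abadi}; sharper conversions appear in \cite{Balle,CKS}. Each of these steps takes one line here, and we carry out both in full.

Appendix~\ref{app:privacy} contains the entire proof of the main theorem, and Appendix~\ref{app:other} treats orthonormal slices.

\section{Preliminaries and Problem Setup}

We use the setting of \cite{GYWX}. A dataset is a matrix $\bX\in\Reals^{n\times d}$ with one record per row. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the Frobenius norm of a matrix.

\begin{defn}[Adjacency]\label{def:adj}
We call $\bX,\bX'\in\Reals^{n\times d}$ adjacent if $\bX-\bX'$ vanishes outside one row, and that row $\bv\in\Reals^{1\times d}$ has $\|\bv\|\le 1$.
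\end{defn}

\begin{defn}[Differential privacy \cite{DR}]
A mechanism $\M$ is $(\epsilon,\delta)$-DP if
\[
\Pr(\M(\bX)\in\mathbb{S})\le e^{\epsilon}\Pr(\M(\bX')\in\mathbb{S})+\delta
\]
whenever $\bX,\bX'$ are adjacent and $\mathbb{S}$ is a measurable set of outputs.
\end{defn}

\section{Main Results}

We first state the guarantee and describe the inequality behind it. We then change the distribution of the slices.

\subsection{Slicing Privacy Mechanism}

\begin{defn}[Slicing mechanism \cite{GYWX}]\label{def:mech}
Fix a noise level $\sigma>0$, a slice dimension $k$, and a number of slices $m$, and put $m'=mk$. The mechanism outputs
\[
\M(\bX)\defined(\bU,\ \bX\bU+\bV),
\]
where $\bU\in\Reals^{d\times m'}$ has $\N(0,1/d)$ entries, $\bV\in\Reals^{n\times m'}$ has $\N(0,\sigma^2)$ entries, and all entries are independent.
\end{defn}

\begin{rem}
The definition in \cite{GYWX} also restricts each record to the unit ball. We need only the bound on the difference of records in Definition~\ref{def:adj}, so we omit that restriction.
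\end{rem}

\begin{thm}[{\cite[Theorem~1]{GYWX}}]\label{thm:main}
Let $\delta\in(0,1)$, and let $\alpha>1$ be such that $\gamma\defined(\alpha^2-\alpha)/\sigma^2<d$. Then the slicing mechanism is $(\epsilon,\delta)$-DP with
\[
\epsilon=\frac{m'\alpha}{2\sigma^2(d-\gamma)}+\frac{\ln(1/\delta)}{\alpha-1}.
\]
\end{thm}

The proof rests on one inequality. Hold $\bU$ fixed, let $p_{\bA}$ be the density of $\bA\bU+\bV$, and put $\bZ=\alpha\bX+(1-\alpha)\bX'$. Then, at every point,
\[
p_{\bX}\ \le\ e^{\epsilon}\,p_{\bX'}+e^{-(\alpha-1)\epsilon}\,e^{\gamma\|\bv\bU\|^2/2}\,p_{\bZ}.
\]
This already has the shape of the definition of DP: $p_{\bZ}$ has total mass one, and its coefficient has mean at most $\delta$ over $\bU$.

The saving comes from the order of integration. In the joint law of $(\bU,\bX\bU+\bV)$, the dataset enters through the covariance. All records then appear in the determinants, and the shared ones must be cancelled by matrix algebra. With $\bU$ fixed, the dataset only shifts the mean, so the shared records drop out at once.

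\subsection{Orthonormal Slices}

The smoothed-sliced $f$-divergence of \cite{GYWX} averages over matrices with orthonormal columns. Their mechanism uses Gaussian matrices instead, in part because their proof needs a jointly Gaussian output. The inequality above holds for each fixed $\bU$, so we are free to change its law.

\begin{prop}\label{prop:stiefel}
Let $k\le d$. Theorem~\ref{thm:main} remains true if $\bU=[\Theta_1,\dots,\Theta_m]$, where the $\Theta_s$ are uniformly random $d\times k$ matrices with orthonormal columns, independent of one another and of $\bV$.
\end{prop}

The case $k=1$ covers the unit-norm directions of \cite{RR}, with those directions included in the output.

\section{Final Remarks and Limitations}

The privacy of the slicing mechanism follows from completing a square and computing a scalar integral. Our aim was a simpler proof of the known bound, and we do not claim that its $(\epsilon,\delta)$ trade-off is optimal. The argument relies on Gaussian additive noise and on slices drawn independently of the data. Because it fixes the projection, it cannot capture any additional privacy gained by keeping the projection secret, as in \cite{Blocki}.

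\appendix

\section{Privacy Analysis}\label{app:privacy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bX,\bX'$ be adjacent with row difference $\bv$, and put $\bZ=\alpha\bX+(1-\alpha)\bX'$. Fix $\bU$. For any $\bA\in\Reals^{n\times d}$, the matrix $\bA\bU+\bV$ has density
\[
p_{\bA}(\bY)=(2\pi\sigma^2)^{-nm'/2}\,e^{-\|\bY-\bA\bU\|^2/(2\sigma^2)}.
\]
Take $a=\bY-\bX\bU$ and $b=\bY-\bX'\bU$ in the identity
\[
\alpha\|a\|^2+(1-\alpha)\|b\|^2=\|\alpha a+(1-\alpha)b\|^2-(\alpha^2-\alpha)\|a-b\|^2 .
\]
Since $\alpha a+(1-\alpha)b=\bY-\bZ\bU$ and $\|a-b\|=\|\bv\bU\|$, we get
\begin{equation}\label{eq:square}
p_{\bX}^{\alpha}\,p_{\bX'}^{1-\alpha}=e^{\gamma\|\bv\bU\|^2/2}\,p_{\bZ}.
\end{equation}
At each $\bY$, either $p_{\bX}\le e^{\epsilon}p_{\bX'}$ or the ratio in parentheses below exceeds one. In both cases,
\[
p_{\bX}\ \le\ e^{\epsilon}p_{\bX'}+p_{\bX}\Big(\frac{p_{\bX}}{e^{\epsilon}p_{\bX'}}\Big)^{\alpha-1}
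\ =\ e^{\epsilon}p_{\bX'}+e^{-(\alpha-1)\epsilon}\,e^{\gamma\|\bv\bU\|^2/2}\,p_{\bZ}.
\]
Given a measurable $\mathbb{S}$, integrate over $\{\bY:(\bU,\bY)\in\mathbb{S}\}$, where $p_{\bZ}$ has mass at most one, and then average over $\bU$:
\begin{equation}\label{eq:dp}
\Pr(\M(\bX)\in\mathbb{S})\ \le\ e^{\epsilon}\Pr(\M(\bX')\in\mathbb{S})+e^{-(\alpha-1)\epsilon}\,\E\,e^{\gamma\|\bv\bU\|^2/2}.
\end{equation}
The $m'$ entries of $\bv\bU$ are independent $\N(0,\|\bv\|^2/d)$ variables. For $G\sim\N(0,1)$ and $t<1$, we have $\E\,e^{tG^2/2}=(2\pi)^{-1/2}\int e^{-(1-t)x^2/2}\,\mathrm{d}x=(1-t)^{-1/2}$. Using $\|\bv\|\le1$ and $\gamma<d$, we conclude that
\begin{equation}\label{eq:moment}
\E\,e^{\gamma\|\bv\bU\|^2/2}
=\Big(1-\frac{\gamma\|\bv\|^2}{d}\Big)^{-m'/2}
\le\Big(1+\frac{\gamma}{d-\gamma}\Big)^{m'/2}
\le\exp\Big(\frac{m'\gamma}{2(d-\gamma)}\Big)
=\delta\,e^{(\alpha-1)\epsilon},
\end{equation}
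where the final equality is the definition of $\epsilon$. So the last term of \eqref{eq:dp} is at most $\delta$.
\end{proof}

\begin{rem}[R\'enyi DP]
The same lines recover the R\'enyi guarantee in \cite[Lemma~2]{GYWX}. By the definition of the R\'enyi divergence, followed by \eqref{eq:square} and \eqref{eq:moment},
\[
\mathrm{D}_\alpha(\M(\bX)\|\M(\bX'))
=\frac{\ln\E\int p_{\bX}^{\alpha}\,p_{\bX'}^{1-\alpha}\,\mathrm{d}\bY}{\alpha-1}
=\frac{\ln\E\,e^{\gamma\|\bv\bU\|^2/2}}{\alpha-1}
\le\frac{m'\alpha}{2\sigma^2(d-\gamma)}.
\]
\end{rem}

\section{Other Omitted Proofs}\label{app:other}

We use the classical comparison of a spherical vector with a Gaussian one through Jensen's inequality.

\begin{proof}[Proof of Proposition~\ref{prop:stiefel}]
The derivation of \eqref{eq:dp} did not use the law of $\bU$, so only the expectation there needs a new bound. Realize $\Theta_s$ as the first $k$ columns of a uniformly random orthogonal matrix $\bO$. The vector $\bv\bO$ has the law of $\|\bv\|\bw$, with $\bw$ uniform on the unit sphere of $\Reals^d$. Thus $\|\bv\Theta_s\|^2$ has the law of $\|\bv\|^2B$, where $B=w_1^2+\dots+w_k^2$.

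We may take $\bw=\bm{g}/\|\bm{g}\|$ with $\bm{g}\sim\N(\bm{0},\bI_d/d)$. Then $\|\bm{g}\|^2$ has mean one and is independent of $B$. Jensen's inequality, applied conditionally on $B$, gives
\[
\E\,e^{\gamma\|\bv\Theta_s\|^2/2}
\le\E\,e^{\gamma B/2}
\le\E\,e^{\gamma\|\bm{g}\|^2B/2}
=\E\,e^{\gamma(g_1^2+\dots+g_k^2)/2}
=\Big(1+\frac{\gamma}{d-\gamma}\Big)^{k/2}.
\]
Multiplying over the $m$ independent slices yields $\E\,e^{\gamma\|\bv\bU\|^2/2}\le(1+\gamma/(d-\gamma))^{m'/2}$. The last two steps of \eqref{eq:moment} complete the proof.
\end{proof}

\end{document}
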